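# Optimal Mutual Information Quantization is NP-hard to Approximate within Ω(lg k) Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how closely the best quantization of a joint $(X,Y)$ distribution into $k$ classes can be approached in polynomial time. We prove that there is a constant $c>0$ such that, for every sufficiently large fixed $k$, approximating the optimal mutual information within $c\lg k$ bits is NP-hard. This holds for one-sided and for joint quantization. Every quantizer is within $\lg k$ bits of optimal, so the order of the bound is best possible. For each $0<\varepsilon<1/2$ and sufficiently large fixed $k$, it is also NP-hard to tell an optimum of at least $(\lg k)^{1/2-\varepsilon}$ bits from one of at most $(\lg k)^{-\varepsilon}$ bits.

## 1 Introduction

Grouping outcomes into a few classes while keeping as much mutual information as possible is the basic step of the information distortion approach to neural coding [8], of the information bottleneck [24] and of information-theoretic co-clustering [7]. It also arises in the design of channel quantizers [2, 15]. In the neural setting $X$ is a stimulus, $Y$ is a response, and a good quantization is a small dictionary between the two.

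For discrete variables we write

$$I(X,Y)=\sum_{x,y}p(x,y)\lg\frac{p(x,y)}{p(x)p(y)} .$$

In *one-sided quantization* a possibly stochastic quantizer maps $Y$ to a variable $Y_N$ with at most $N$ values, and we maximize $I(X,Y_N)$. In *joint quantization* $X$ is also mapped to $X_M$, and we maximize $I(X_M,Y_N)$. The input is a table of rational probabilities. For all quantizers,

$$0\le I(X_M,Y_N)\le I(X,Y_N)\le \lg N. \tag{1}$$

Mumey and Gedeon [18] proved both problems NP-hard and left their approximability open. Their reduction from PARTITION gives no appreciable gap. Cicalese and Laber [6] showed that minimizing $H(X|Y_N)$ is APX-hard when $N$ is part of the input. For the information bottleneck, Bruno and Vaccaro [4] exclude an inverse polynomial additive error. These results leave room for an algorithm that comes within one bit of the optimum for every fixed number of classes.

We show that no such algorithm exists unless P = NP. For large fixed $k$, the error $\lg k$ given by (1) can be improved by at most a constant factor. This remains true if the algorithm may use $k^C$ classes, with a constant depending on $C$ (Corollary 2.12).

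The difficulty is that an unsatisfiable formula must yield a distribution with *no* informative classes. In an ordinary gadget reduction, a quantizer gains information just by recording which gadget it is in. Partition problems with this feature are often treated under the small-set expansion hypothesis [20]. They are also treated with the quasi-random PCPs of Khot [13] and their later versions [14, 11], which have superpolynomial size. We construct a quasi-random PCP of polynomial size whose $t$ honest answers are determined, up to noise, by only $t^{1/2+o(1)}$ bits.

The polynomial size rests on an idea from OpenAI's NP-hardness proof for uniform sparsest cut [19]. There, tables are encoded by matrix minors (compare [1]), the matrices are spanned by a few rank-one directions taken from an algebraic curve, and an oracle is corrected along most directions. Our space $\mathcal M$ and the plan of Lemma 2.3 follow that work. The starting hardness result is due to Guruswami, Ren and Tang [10]. We also use self-correction [3, 21], a form of sum-checking [16], the graph test [22, 12], Chan's device of giving each query its own copies of a test [5], and Lindeberg replacement as in [17].

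Two further steps are needed here. We build a homogeneous test whose auxiliary tables have no spurious solutions, and we derive from it the near independence of all $t$ queries.

## 2 Results

Unless a subscript says otherwise, $O(\cdot)$ hides an absolute constant.

### 2.1 A Bound on the Optimal Quantizer

Call random variables $x_1,\dots,x_t$ *$\delta$-quasi-independent* if

$$\Big|E\prod_i f_i(x_i)-\prod_i Ef_i(x_i)\Big|\le\delta$$

for all functions $f_i$ with values in $[-1,1]$.

**Lemma 2.1** *Let $x_1,\dots,x_t$ be $\delta$-quasi-independent functions of $Y$. Let $X=(i,x_i)$, where $i$ is uniform and independent of $Y$. Then every quantizer satisfies*

$$I(X,Y_K)\le \frac{\lg K}{t}+2K\delta^{1/t}.$$

*Proof.* Fix a class $y$ of probability $p>0$ and put $f_i(x)=\Pr[Y_K=y\mid x_i=x]$, so that $Ef_i=p$. By Jensen's inequality,

$$E\Big[\sum_i\lg\frac{f_i(x_i)}{p}\,\Big|\,Y_K=y\Big]\le\lg\frac{E\prod_i f_i(x_i)}{p^{t+1}}\le\lg\frac1p+t\lg\Big(1+\frac{\delta^{1/t}}{p}\Big).$$

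Multiply by $p$ and sum over the classes. The left side becomes $\sum_iI(x_i,Y_K)=tI(X,Y_K)$. The right side is at most $\lg K+2tK\delta^{1/t}$. ∎

### 2.2 Tables of Minors

Fix $\lambda>0$ below a sufficiently small absolute constant. We quote two results.

**(A)** [10, Theorem 3.1]. For every fixed $\gamma$, a 3SAT formula can be transformed in deterministic polynomial time into a linear space $\mathcal L$ of square matrices over $\mathbb F_2$. If the formula is satisfiable, $\mathcal L$ contains a matrix of rank one. Otherwise every nonzero member has rank greater than $\gamma$.

We take $2^{-\gamma}\le\lambda$ and pad the matrices with zeros to size $2^m\times2^m$, where $2^m$ is polynomial in the size of the formula.

**(B)** [9, 23]. Let $Q$ be a fixed large power of two and $F$ the field with $Q^2$ elements. For each $l\ge1$ there is a curve over $F$ of genus at most $Q^l$, with a rational point $\infty$ and $(Q-1)Q^l$ further rational points. Consider the functions whose only pole is at $\infty$ and has order at most $2Q^l$. The values of a basis of this space at the further points can be computed in time polynomial in $Q^l$.

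Take $8/(Q-1)\le\lambda$ and the least $l$ with $Q^l\ge m$. By Riemann–Roch we can choose $m$ independent functions from this space. Their values form a list of $O_\lambda(m)$ vectors $u$ spanning $F^m$. After a change of basis the list contains the unit vectors. A form of degree at most four in these functions has pole order at most $8Q^l$. Hence

$$\text{a form of degree}\le4\text{ vanishes on the whole list or on at most a fraction }\lambda\text{ of it.}\tag{2}$$

Let $\mathcal M$ be the $F$-span of the matrices $uu^T$. It has polynomial size and contains all diagonal matrices.

A *line* is a subspace $F\,uu^T$. A *flat* in $\mathcal M^n$ is a product of $n$ lines, and a *step* is an element of a flat. A random flat uses independent uniform members of the list. A random step is a uniform element of a random flat. The *degree* of a map on a coset of a flat is its degree as a polynomial map between $\mathbb F_2$-spaces. We write Tr for the trace from $F$ to $\mathbb F_2$.

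**Lemma 2.2** *Let $\mathcal E$ be a family of flats of probability $p>0$. Put $A\phi(Z)=E\phi(Z+s)$, where $s$ is uniform in a random flat conditioned to lie in $\mathcal E$. On functions of mean zero, $A$ has $L_2$ norm at most $\lambda/p$.*

*If a nonempty set fills at least a fraction $\beta$ of every coset of a flat in $\mathcal E$ that it meets, then its density is at least $\beta-\lambda/p$.*

*Proof.* The eigenvalue of a character is the probability that it is trivial on the flat. On some factor, a nontrivial character is $(-1)^{\operatorname{Tr}L}$ with $L$ nonzero and $F$-linear. It is trivial on a line only if $L(uu^T)=0$, so (2) bounds the eigenvalue. For the indicator $\phi$ of a set as above, of density $\mu$, we get $\beta\mu\le\langle\phi,A\phi\rangle\le\mu^2+\mu\lambda/p$. ∎

A nonzero map of degree at most 8 on an $\mathbb F_2$-space is nonzero on at least a fraction $2^{-8}$ of it. So Lemma 2.2 gives the following.

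**(Z)** A map of degree at most 8 on all cosets of a family of flats of probability at least $1/2$ is identically zero, or has support of density at least $2^{-9}$.

For $\xi=(s_1,\dots,s_5)$ put $\Delta_\xi f(Z)=\sum_{\omega\in\{0,1\}^5}f(Z+\omega\cdot\xi)$. For a flat $D$, let $\varepsilon_D(f)$ be the largest density of the support of $\Delta_\xi f$ over $\xi\in D^5$. It is zero exactly when $f$ has degree at most 4 on all cosets of $D$.

**Lemma 2.3** *Let $\mathcal E$ have probability at least $1/2$. Suppose $\varepsilon_D(f)\le\varepsilon$ for all $D\in\mathcal E$, where $\varepsilon$ is below an absolute constant. Then $f$ can be changed on at most a fraction $4\varepsilon$ of its domain so that it has degree at most 4 on all cosets of all $D\in\mathcal E$.*

*Proof.* Write $\Delta_\xi=1+J_\xi$, so that $J_\xi$ is a sum of 31 translations. Draw $\xi$ by choosing a random flat in $\mathcal E$ and five uniform elements of it. Let $\rho(Z)=\Pr_\xi[\Delta_\xi f(Z)\ne0]$, and let $f'(Z)$ be a most likely value of $J_\xi f(Z)$. We have $f'=f$ wherever $\rho<1/2$, so the two differ with probability at most $2\varepsilon$.

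Translations commute, so $J_\xi+J_{\xi'}=J_\xi\Delta_{\xi'}+J_{\xi'}\Delta_\xi$. With $\xi,\xi'$ independent, this gives

$$\Pr_\xi[J_\xi f(Z)\ne f'(Z)]\le\Pr_{\xi,\xi'}[J_\xi f(Z)\ne J_{\xi'}f(Z)]\le62\,A\rho(Z).$$

Fix $D\in\mathcal E$ and $\zeta\in D^5$, and let $\rho_\zeta$ be the indicator of $\Delta_\zeta f\neq0$. Suppose that

$$31\,A\rho_\zeta(Z)+62\sum_\omega A\rho(Z+\omega\cdot\zeta)<1 .$$

Then some $\xi$ has $J_\xi\Delta_\zeta f(Z)=0$ and also $J_\xi f=f'$ at all the points $Z+\omega\cdot\zeta$. Hence $\Delta_\zeta f'(Z)=0$.

By Lemma 2.2, the left side of the last display has mean square $O(\varepsilon^2+\lambda^2\varepsilon)\le\varepsilon/2$. Thus $\varepsilon_D(f')\le\varepsilon/2$ for every $D\in\mathcal E$. We iterate. The domain is finite, so the error reaches zero, and the total change is at most $4\varepsilon$. ∎

We now encode $\mathcal L$. Index matrix entries by sets $S=(S_1,S_2)\subseteq[m]\sqcup[m]=[2m]$. Tensor products of fields are over $\mathbb F_2$. Put $\mathbb A=F\otimes F$, and let $\pi:\mathbb A\to F$ be multiplication. Put $\mathbb B=\mathbb A\otimes F$. This is an $F$-space through its last factor, and it contains $\mathbb A=\mathbb A\otimes1$. For $W\in\mathcal L$ and $R=(R_1,R_2)\in\mathcal M^2$, use principal minors to define

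$$\widetilde W(R)=\sum_SW_S\,\det(R_1)_{S_1}\otimes\det(R_2)_{S_2}\in\mathbb A .$$

For $\beta\in F^2$, let $\operatorname{tr}_\beta(a_1\otimes a_2)=\operatorname{Tr}(\beta_1a_1)\operatorname{Tr}(\beta_2a_2)$.

**Lemma 2.4** *For uniform $R$ and $\beta$,*

$$2^{-\operatorname{rank}W}\le E(-1)^{\operatorname{tr}_\beta\widetilde W(R)}\le2^{-\operatorname{rank}W}+4\lambda .$$

*Proof.* The exponent is $p_1^TWp_2$, where the vectors $p_i=(\operatorname{Tr}(\beta_i\det(R_i)_S))_{S\subseteq[m]}$ are independent. For a nonzero binary vector $x$,

$$E(-1)^{x\cdot p_i}=\Pr\Big[\sum_Sx_S\det(R_i)_S=0\Big].$$

The sum is nonzero at some diagonal matrix. It is $F$-affine along lines, because minors are affine in rank-one directions. By Lemma 2.2 the probability is at most $1/|F|+\lambda\le2\lambda$.

It follows that the expectation in the lemma exceeds $\Pr[Wp_2=0]$ by an amount in $[0,2\lambda]$. Averaging the last display over the row space of $W$ shows that $\Pr[Wp_2=0]$ exceeds $2^{-\operatorname{rank}W}$ by an amount in $[0,2\lambda]$. ∎

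Regard $U\in\mathcal M^2$ as a block diagonal $2m\times2m$ matrix. Choose an $F$-basis $B_1,\dots,B_d$ of $\mathcal M^2$ whose first $2m$ members are the diagonal matrix units. Let $\partial_l$ be the formal derivative along $B_l$. Then

$$\partial_1\cdots\partial_{2m}\big(\det U_{S^c}\det U_T\big)=\begin{cases}1&S=T,\\0&S\ne T.\end{cases}\tag{3}$$

Indeed, by the product rule the left side vanishes unless $S\subseteq T$. In that case it is the sum of $\det U_{T'}\det U_{T''}$ over the ordered decompositions $T\setminus S=T'\sqcup T''$. In characteristic two these terms cancel in pairs unless $T=S$.

Let $\Pi$ be a linear projection onto $\mathcal L$, and let $\mathbf 1_S$ be the matrix whose only nonzero entry is at $S$. For $Z=(R,U)\in\mathcal M^4$ put

$$\Phi(R,U)=\sum_S\widetilde{\Pi\mathbf 1_S}(R)\otimes\det U_{S^c}\in\mathbb B .$$

The *honest table* of $W\in\mathcal L$ is the family $f=(f_{j,l})$, for $0\le j\le2m$ and $0\le l\le d$, given by

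$$f_{0,0}=\Phi(R,U)\,\pi(\widetilde W(U)),\qquad f_{j,0}=\partial_jf_{j-1,0}\ \ (j\ge1),\qquad f_{j,l}=\partial_lf_{j,0}\ \ (l\ge1).$$

All derivatives are taken in $U$. By (3) we have $f_{2m,0}(R,U)=\widetilde W(R)$. Hence, for all $R,U,U'$,

$$f_{0,0}(R,U)=\Phi(R,U)\,\pi\big(f_{2m,0}(U,U')\big).\tag{4}$$

The *honest label* of $W$ at $Z$ is the function $s\mapsto f(Z+s)$ on steps. It is $\mathbb F_2$-linear in $W$. Let $\mathcal V$ be the $\mathbb F_2$-span of all honest labels.

Call a step *horizontal* if its $R$ part is zero, and write $s^{(l)}$ for its coordinates in the basis $B_l$. A random horizontal step is a random step with its $R$ part erased. Fix distinct nonzero $\tau_0,\dots,\tau_4\in F$. Fix $\gamma_i\in F$ such that $\sum_i\gamma_iP(\tau_i)$ is the linear coefficient of every univariate polynomial $P$ of degree at most 4.

**Lemma 2.5** *The map $\Phi$ and all honest tables have degree at most 4 on every coset of every flat. Each $G\in\mathcal V$ has the following properties.*

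1. *$G$ has degree at most 4 on every flat.*
2. *If $G\ne0$, then $G(s)\ne0$ at a random step with probability at least $4^{-4}$.*
3. *$G_{j,0}(0)=G_{j-1,j}(0)$ for $j\ge1$, and $G_{2m,0}(0)\in\mathbb A$.*
4. *For horizontal $s$ and all $j$, $\ \sum_{l\ge1}s^{(l)}G_{j,l}(0)=\sum_i\gamma_iG_{j,0}(\tau_is)$.*

*Proof.* Derivatives of minors are linear combinations of minors. So each $F$-coordinate of $\Phi$ or $f$ is an $F$-combination of products $\phi_1(R_1)\phi_2(R_2)\phi_3(U_1)\phi_4(U_2)$. Here $\phi_1,\phi_2$ are binary linear functionals of a minor, and $\phi_3,\phi_4$ are products of two minors.

For $s$ of rank at most one, a minor of $P+s$ agrees with an $F$-affine function of $s$. Squaring is additive, so every $\phi_i$ is $\mathbb F_2$-affine along lines. This proves the degree claims.

For property 2, each $F$-coordinate of $G$ lies in a tensor product of four $F$-linear codes on the steps of $\mathcal M$. It suffices to show that a nonzero word in each code is nonzero with probability at least $1/4$.

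Two of the codes consist of $\mathbb F_2$-affine maps $\mathcal M\to F$. For these the probability is at least $(1-\lambda)/2$, by Lemma 2.2. The other two consist of quadratic polynomials over $F$. At $\tau uu^T$ such a polynomial equals $c_0+\tau c_1(u)+\tau^2c_2(u)$, where $c_1,c_2$ are forms of degrees 2 and 4. By (2) the probability is at least $(1-\lambda)(1-2/|F|)$.

Properties 3 and 4 are linear conditions that hold for honest labels. For the latter, note that $\tau\mapsto f_{j,0}(Z+\tau s)$ is a polynomial of degree at most 4 over $F$. ∎

**Lemma 2.6** *Let labels $G_Z\in\mathcal V$ be given for all $Z\in\mathcal M^4$, and put $f(Z)=G_Z(0)$. Suppose that each of the following fails with probability at most $\varepsilon$, where $\varepsilon$ is below an absolute constant:*

- *$G_Z(s)=f(Z+s)$, for uniform $Z$ and a random step $s$;*
- *the same equation, for a random horizontal step;*
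- *equation (4), for uniform $R,U,U'$.*

*Then either $\Pr[G_Z\ne0]=O(\varepsilon)$, or there are nonzero matrices $W_U\in\mathcal L$ such that $\Pr[f_{2m,0}(R,U)\ne\widetilde W_U(R)]=O(\varepsilon)$.*

*Proof.* By the first hypothesis and property 1, $\Pr[\Delta_\xi f(Z)\ne0]=O(\varepsilon)$ for a random flat $D$ and uniform $\xi\in D^5$.

A difference along $s$ is a difference along $s'$ plus a translate of a difference along $s+s'$. Apply this to each of the five directions, with $s'$ uniform in $D$. It shows that $\varepsilon_D(f)$ is at most 32 times the average over $\xi\in D^5$.

Thus $\varepsilon_D(f)=O(\varepsilon)$ on a family $\mathcal E$ of probability at least $0.99$. Let $g$ be the corrected table given by Lemma 2.3. We apply (Z) three times.

First, the conditions of property 3 hold for $g(Z)$ outside a fraction $O(\varepsilon)$ of the points. Therefore they hold everywhere.

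Second, consider the difference of the two sides of (4) for $g$, as a function on $\mathcal M^6$. It has degree at most 8 along every flat whose $(R,U)$ part and $(U,U')$ part both lie in $\mathcal E$. These flats have probability at least $0.98$. So $g$ satisfies (4) everywhere.

Third, for a horizontal step $s$ consider the system

$$\sum_{l\ge1}s^{(l)}g_{j,l}(Z)=\sum_i\gamma_ig_{j,0}(Z+\tau_is)\qquad(0\le j\le2m).\tag{5}$$

By property 4 and the second hypothesis, it fails for random $s$ and $Z$ with probability $O(\varepsilon)$. By (Z), it holds identically in $Z$ for a set of steps of probability at least $0.9$. These steps span $\mathcal M^2$, since a nonzero binary functional vanishes on a random step with probability at most $(1+\lambda)/2$.

Combining instances of (5) expresses each $g_{j,l}$ as an $F$-combination of horizontal translates of $g_{j,0}$. Since $g_{j,0}=g_{j-1,j}$, every component of $g$ is an $F$-combination of horizontal translates of $g_{0,0}$.

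By (4), each function $g_{0,0}(\cdot,U)$ lies in the $F$-span of $\{\widetilde W:W\in\mathcal L\}$. Hence so does $g_{2m,0}(\cdot,U)$. Its values lie in $\mathbb A$. Applying a binary functional with $1\mapsto1$ to the last tensor factor shows that it equals $\widetilde W_U$ for some $W_U\in\mathcal L$.

If all $W_U$ are nonzero, the second alternative holds. If some $W_{U'}=0$, then (4) gives $g_{0,0}=0$, and so $g=0$. In that case $f$ vanishes outside a fraction $O(\varepsilon)$ of the points. The first hypothesis and property 2 then give the first alternative. ∎

### 2.3 A Linear Test

We next make labels readable with boundedly many bits. The bits of a label are indexed by $j$, by $l$, by a binary coordinate of $\mathbb B$, and by the four components of a step. The third index has constant range, and the other six have range $O_\lambda(m)$. Split each of those six in two and pad with zeros. A label becomes a binary tensor $G$ of order 13 and side $m_0=O_\lambda(\sqrt m)$. Write $G[a]$ for its multilinear form at $a=(a_1,\dots,a_{13})$.

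Let $\Pi'$ be a projection of the tensor space onto $\mathcal V$. For a tuple $P$ of 13 binary $m_0\times m_0$ matrices, define

$$T_G(a,P)=\sum_{\mathbf i,\mathbf j}(\Pi'\mathbf 1_{\mathbf i})[a]\;G_{\mathbf j}\prod_{k=1}^{13}(P_k)_{i_kj_k}.$$

This form is multilinear in 26 blocks, and its domain $V$ has polynomial size. Let Id be the tuple of identity matrices, and put $\langle a,a'\rangle=(\Pi'(a'_1\otimes\dots\otimes a'_{13}))[a]$. With outer products taken blockwise,

$$T_G(a,\mathrm{Id})=(\Pi'G)[a],\qquad T_G(a,a'a''^{T})=\langle a,a'\rangle\, G[a''].$$

Consequently a multilinear form $T$ equals $T_G$ for some $G\in\mathcal V$ if and only if

$$T(a,a'a''^T)=\langle a,a'\rangle\,T(a'',\mathrm{Id})\quad\text{for all }a,a',a''.\tag{6}$$

For the "if" direction, put $G=T(\cdot,\mathrm{Id})$. Then (6) gives $T=T_G$, and hence $G=\Pi'G$.

Let $\Gamma$ be the dual space of $\mathcal L$. A *point* $(Z,v)\in\mathcal M^4\times V$ defines the functional $[Z,v]\in\Gamma$ that sends $W$ to $T_G(v)$, where $G$ is the honest label of $W$ at $Z$. Points with $v=(a,\mathrm{Id})$ read the label. Unit vectors in $a$ select indices, and the block belonging to $\mathbb B$ selects any binary functional on $\mathbb B$. Functionals on $\mathbb A$ are extended to $\mathbb B$ in a fixed way.

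We use four random pairs of points. In each pair, both points define the same element of $\Gamma$, and each has a uniform first coordinate.

1. The two points in (6), at a uniform $Z$ with uniform $a,a',a''$. The scalar $\langle a,a'\rangle$ is absorbed into one block.
2. The points that read $G(s)$ at $Z$ and $G(0)$ at $Z+s$, for a random step $s$. The five blocks for $j$, $l$ and $\mathbb B$ are uniform and common to both points.
3. The same, for a random horizontal step.
4. The points at $(R,U)$ and $(U,U')$ that read a uniform binary functional of the two sides of (4).

The *noise point* reads $\operatorname{tr}_\beta f_{2m,0}(Z)$ for uniform $Z$ and $\beta$. We write $\ell\in\Gamma$ for its functional. An *anchor* is drawn from the uniform mixture of ten distributions: a uniform point, the noise point, and the eight members of the pairs.

A *slot* $\theta=(Z,v,z)$ consists of an anchor and a uniform $z\in V$. Put $w=2^{26}$. For $c\in\mathbb F_2^w$ define

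$$h(\theta,c)=\sum_{\omega\in\{0,1\}^{26}}c_\omega\,[Z,z+\omega v],$$

where $\omega$ multiplies $v$ blockwise. By multilinearity, $h(\theta,(1,\dots,1))=[Z,v]$. All of these objects are computable in polynomial time by the product rule and linear algebra.

For an arbitrary function $\sigma:\Gamma\to\mathbb F_2$, consider the map $c\mapsto\sigma(h(\theta,c))$ at a random slot. Let $\operatorname{rej}\sigma$ be the probability that it is not linear, and $\operatorname{wt}\sigma$ the probability that it is not identically zero. Let $\operatorname{bias}\sigma=E(-1)^{\sigma(\ell)}$.

**Lemma 2.7** *If $W\in\mathcal L$ has rank one, then $1/5\le\Pr[\ell(W)=1]\le1/4$. There is an absolute constant $C_0\ge1$ such that, if the formula is unsatisfiable, every $\sigma$ satisfies*

$$\operatorname{wt}\sigma\le C_0\operatorname{rej}\sigma\qquad\text{or}\qquad|\operatorname{bias}\sigma|\le5\lambda+C_0\operatorname{rej}\sigma .$$

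*Proof.* The first claim follows from Lemma 2.4. For the second, let $\varepsilon=\operatorname{rej}\sigma$. We may assume that $\varepsilon$ is small, since $\operatorname{wt}\sigma\le1$.

Fix $Z$ and put $\sigma(v)=\sigma([Z,v])$ and $\Sigma_z(v)=\sum_\omega\sigma(z+\omega v)$. Let $\varepsilon_Z=\Pr[\sigma(v)\ne\Sigma_z(v)]$ for uniform $v,z$. Then $E\varepsilon_Z\le10\varepsilon$. Displaying only block $k$, we have the identity

$$\Sigma_{z_k}(v_k+v_k')=\Sigma_{z_k}(v_k)+\Sigma_{z_k+v_k}(v'_k).\tag{7}$$

Thus additivity of $\sigma$ in block $k$ fails at uniform arguments with probability at most $3\varepsilon_Z$.

For *any* fixed $v$, with the other blocks taken from $z+\omega v$, it follows that

$$\sigma(z_k+v_k)+\sigma(z'_k)=\sigma(z_k+z'_k+v_k)=\sigma(z'_k+v_k)+\sigma(z_k)$$

except with probability $6\varepsilon_Z$. Resampling $z$ block by block shows that $\Sigma_z(v)$ equals its majority value $T_Z(v)$ except with probability $O(\varepsilon_Z)$. If $\varepsilon_Z$ is below an absolute constant, (7) shows that $T_Z$ is multilinear. For the other $Z$ we put $T_Z=0$.

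Under each of the ten anchor distributions we now have

$$\Pr[\sigma([Z,v])\ne T_Z(v)]=O(\varepsilon).\tag{8}$$

Since $\sigma$ is a function on $\Gamma$, it takes equal values on the two points of each pair. So $T$ does too, except with probability $O(\varepsilon)$.

A nonzero binary multilinear form in $k$ blocks is nonzero with probability at least $2^{-k}$. Pair 1 therefore shows that (6) holds identically for all but a fraction $O(\varepsilon)$ of the $Z$. Reset $T_Z=0$ on the exceptions. Then $T_Z=T_{G_Z}$ with $G_Z\in\mathcal V$, and (8) remains true. Pairs 2, 3 and 4 give the hypotheses of Lemma 2.6 with error $O(\varepsilon)$.

In the first alternative of that lemma, each $\sigma([Z,z+\omega v])$ is nonzero with probability $O(\varepsilon)$, because the point is uniform. Hence $\operatorname{wt}\sigma=O(\varepsilon)$. In the second, $\sigma(\ell)=\operatorname{tr}_\beta\widetilde W_U(R)$ except with probability $O(\varepsilon)$. Apply Lemma 2.4 and (A) for each $U$. ∎

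### 2.4 Quasi-independent Queries

For $f:\Gamma\to[-1,1]$ and independent slots $\theta=(\theta_1,\dots,\theta_n)$, put

$$f_\theta(c)=f\Big(\sum_jh(\theta_j,c_j)\Big).$$

Its Fourier coefficients $\hat f_\theta(\chi)$ are indexed by $\chi=(\chi_1,\dots,\chi_n)\in(\mathbb F_2^w)^n$. In the next two lemmas the formula is unsatisfiable, $0<\eta<1$, $\lambda\le\eta/20$, and $g(x)=Ef(x+\ell)$.

**Lemma 2.8** *The expected number of pairs $(\chi,j)$ with $|\hat g_\theta(\chi)|\ge\eta$ and $\chi_j\ne0$ is at most a constant $L$ that depends only on $\eta$.*

*Proof.* Put $\kappa=2^{-w}\eta/100$. Let $\psi$ be a character of the slots other than $j$. Call $(j,\psi)$ *ambiguous* for $f$ if two of its $2^w$ extensions have coefficients of absolute value at least $\kappa$. By Parseval's identity there are at most $\kappa^{-2}$ such coefficients. Two distinct characters determine at most one pair $(j,\psi)$, so at most $\kappa^{-4}$ pairs are ambiguous. The same holds for $g$.

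Let $\alpha(\theta,\chi)$ be the probability that $(0,\chi)$ is ambiguous for $f$ when a fresh slot $\theta_0$ is added. By symmetry among the slots, for every $n$,

$$E\sum_\chi\alpha(\theta,\chi)\le\kappa^{-4}/(n+1).\tag{9}$$

Put $\Psi(x)=E_c\,f(x+\sum_jh(\theta_j,c_j))(-1)^{\chi\cdot c}$. Then $\Psi(0)=\hat f_\theta(\chi)$ and $E\Psi(\ell)=\hat g_\theta(\chi)$. Let $\sigma_{\theta,\chi}(x)$ be the indicator of $\Psi(x)\Psi(0)<0$, and let $\alpha_0=\eta/(100C_0)$.

*Claim.* If $|\hat g_\theta(\chi)|\ge\eta/2$ and $\alpha=\alpha(\theta,\chi)\le\alpha_0$, then $|\hat f_\theta(\chi)|\ge\eta/4$ and $\operatorname{wt}\sigma_{\theta,\chi}\le C_0\alpha$.

If $\theta_0$ causes no ambiguity, Fourier inversion in that slot gives a $\chi_0$ such that

$$\big|\Psi(h(\theta_0,c))-(-1)^{\chi_0\cdot c}\,\Psi(0)\big|\le\eta/50\quad\text{for all }c.$$

Given that the anchor of $\theta_0$ is the noise point, ambiguity has probability at most $10\alpha$. Hence $\eta/2\le|\Psi(0)|+\eta/50+10\alpha$, and so $|\Psi(0)|\ge\eta/4$.

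Without ambiguity we therefore have $\sigma_{\theta,\chi}(h(\theta_0,c))=\chi_0\cdot c$. This gives $\operatorname{rej}\sigma_{\theta,\chi}\le\alpha$ and

$$|\operatorname{bias}\sigma_{\theta,\chi}|\ge\eta/2-\eta/50-20\alpha>5\lambda+C_0\alpha .$$

Lemma 2.7 now proves the claim. Whatever the value of $\alpha$, it follows that

$$|\hat g_\theta(\chi)|\ge\eta/2\quad\Longrightarrow\quad\operatorname{wt}\sigma_{\theta,\chi}\le\alpha(\theta,\chi)/\alpha_0.\tag{10}$$

We count the pairs of the lemma. A subscript $-j$ denotes deletion of slot $j$. By (9), pairs with $\alpha(\theta,\chi)>\alpha_0$ contribute at most $\kappa^{-4}/\alpha_0$ in expectation. Pairs with $(j,\chi_{-j})$ ambiguous for $f$ or $g$ number at most $2^{w+1}\kappa^{-4}$.

For a remaining pair the claim gives $|\hat f_\theta(\chi)|\ge\eta/4$. So for both $f$ and $g$, the character $\chi$ is the only extension of $\chi_{-j}$ with a coefficient of size at least $\kappa$. Inversion in slot $j$ gives

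$$|\hat g_{\theta_{-j}}(\chi_{-j})|\ge\eta/2,\qquad\sigma_{\theta_{-j},\chi_{-j}}(h(\theta_j,c))=\chi_j\cdot c\not\equiv0 .$$

The slot $\theta_j$ is independent of $\theta_{-j}$. By (10), and by (9) for $n-1$ slots, each $j$ contributes at most $\kappa^{-4}/(n\alpha_0)$ such pairs in expectation. ∎

**Lemma 2.9** *Let $1\le n_1\le n_2\le n$. Obtain $\bar g_\theta(c)$ by averaging $g_\theta(c)$ over $c_1,\dots,c_{n_2}$ and over $\theta_1,\dots,\theta_{n_1}$. Then*

$$E_\theta\max_\chi\big|\widehat{(g_\theta-\bar g_\theta)}(\chi)\big|\le\eta+Ln_2/n+\sqrt{2^wn_1/n_2}.$$

*Proof.* Let $g'$ be the average over $c_1,\dots,c_{n_2}$ only. Then $g_\theta-g'$ retains exactly the coefficients whose character is nonzero on one of the first $n_2$ slots. By Lemma 2.8 and symmetry, one of these reaches $\eta$ in absolute value with probability at most $Ln_2/n$.

For $j\le n_2$, let $g'_j$ be the same average with $c_j$ fixed to zero. It does not depend on $\theta_j$. Fix $\theta$ and the later coefficients, and expand $g_\theta$ in $c_1,\dots,c_{n_2}$. Then $g'_j-g'$ is the sum of the $2^w-1$ Fourier coefficients supported on slot $j$ alone. Hence $\sum_j(g'_j-g')^2\le2^w$, and by symmetry each term has mean at most $2^w/n_2$. The Efron–Stein inequality in $\theta_1,\dots,\theta_{n_1}$ gives $E(g'-\bar g_\theta)^2\le2^wn_1/n_2$, which accounts for the last term. ∎

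Let $t=4^e$ for an integer $e\ge1$, and index the queries by $i=(i',i'')\in\mathbb F_2^e\times\mathbb F_2^e$. A *bundle with owner $o$* gives each query $i$ a slot $\theta^i$ and a coefficient vector $c^i$. To draw it, choose an anchor $(Z,v)$ and a random flat $D$. Then choose uniformly:

- a linear map $\Lambda:\mathbb F_2^{2e}\to D\times V$;
- an affine map $z:\mathbb F_2^{2e}\to V$;
- vectors $a_{i'},b_{i''}\in\mathbb F_2^w$ for all $i'$ and $i''$.

Put

$$\theta^i=\big((Z,v)+\Lambda(i-o),\ z(i)\big),\qquad c^i=a_{i'}+b_{i''}.$$

Draw $n$ independent bundles for each of the $t$ owners, and independent copies $\ell_i$ of $\ell$. The *queries* are

$$x_i=\ell_i+\sum_{\text{bundles}}h(\theta^i,c^i)\in\Gamma .$$

**Lemma 2.10** *Let $r=2^{e+1}(2e+1)^{30}$. For every $e$ and $\delta>0$ there are constants $n$ and $\lambda$ with the following properties.*

1. *If the formula is unsatisfiable, the queries are $\delta$-quasi-independent.*
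2. *If it is satisfiable, there are a map $\phi:\Gamma\to\mathbb F_2$ and a function $y$ of the bundles, with at most $2^r$ values, such that $I(\phi(x_i),y)\ge1/6$ for every $i$.*

*Proof.* We begin with part 2. Take $W\in\mathcal L$ of rank one, and put $\phi(x)=x(W)$ and $y=(\phi(x_i+\ell_i))_i$.

By Lemma 2.5, honest labels have degree at most 4 along cosets of $D$. The form $T_G$ is linear in $G$ and has 26 blocks. So in each bundle, the coefficient of $c_\omega$ in $\phi(h(\theta^i,c))$ is a polynomial of degree at most 30 in $i$. Hence $y$ lies in the span of such polynomials multiplied by indicators of one value of $i'$ or of $i''$. This span has dimension at most $r$.

A bundle owned by $i$ has $\phi([Z,v])=1$ with probability at least $1/50$, and it then contributes a fair bit to $\phi(x_i)$. For large $n$ this gives $H(\phi(x_i))\ge0.99$. By Lemma 2.7, $H(\phi(x_i)\mid y)=H(\phi(\ell))\le0.82$. Part 2 follows.

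For part 1, let $f_i:\Gamma\to[-1,1]$ and $g_i(x)=Ef_i(x+\ell)$. Then

$$E\prod_if_i(x_i)=E\prod_ig_i\Big(\sum_{\text{bundles}} h(\theta^i,c^i)\Big).$$

Take $n_2=Jn_1$ and $n=J^2n_1$, for an integer $J$ chosen below.

*Smoothing.* For each owner $o$ in turn, replace its factor by the average of Lemma 2.9, taken over its own $n$ slots. The contribution of the other bundles is independent of these slots and only translates $f_o$.

To bound the error, fix everything except $\mathbf a$ and $\mathbf b$, the concatenations of $a_{o'}$ and of $b_{o''}$ over the bundles owned by $o$. Every other factor depends on at most one of $\mathbf a,\mathbf b$. So the error has the form

$$E\,\psi(\mathbf a+\mathbf b)\psi_1(\mathbf a)\psi_2(\mathbf b)=\sum_\chi\hat\psi(\chi)\hat\psi_1(\chi)\hat\psi_2(\chi),$$

where $\psi$ is the change in the factor of $o$ and $|\psi_1|,|\psi_2|\le1$. Its absolute value is at most $\max|\hat\psi|$. The $t$ replacements together cost at most

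$$t\big(\eta+L/J+\sqrt{2^w/J}\big).\tag{11}$$

Let $\nu$ be the law of $h(\theta,c)$ for a random slot and uniform $c$. Put $g_i^*(x)=Eg_i(x+h_1+\dots+h_{n_1})$ with independent $h_k\sim\nu$. After smoothing, the expectation equals $E\prod_ig_i^*(\sum_{\text{bundles}}h^i)$. Here $h^i=h(\theta^i,c^i)$, with two changes for the owner. In its first $n_1$ bundles it receives zero. In its next $n_2-n_1$ bundles it uses a fresh coefficient vector.

*Decoupling.* We now replace the tuples $(h^i)_i$, one bundle at a time, by independent variables with the same marginals. We need two estimates.

First, take two distinct queries in one bundle. Their $Z$ coordinates are uniform and differ by an independent random step. Given these coordinates, the remaining data of the two queries are independent, and each has a law depending only on its own $Z$ coordinate. This holds because distinct nonzero vectors $i-o$ are linearly independent over $\mathbb F_2$, and because the $z(i)$ and the $c^i$ are pairwise independent. By Lemma 2.2,

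$$|\operatorname{Cov}(\psi_1(h^{i}),\psi_2(h^{j}))|\le\lambda\|\psi_1\|_2\|\psi_2\|_2\qquad(i\ne j).\tag{12}$$

Second, for every $x$ we have $\operatorname{Var}_{h\sim\nu}g_i^*(x+h)\le1/n_1$. Indeed, the centered conditional expectations of $g_i(x+h_0+\dots+h_{n_1})$ given the individual $h_k$ are orthogonal, and each has this variance. A query other than the owner sees a uniform anchor, so the law of its $h^i$ is at most $10\nu$. Its variance is therefore at most $\mu=10/n_1$.

Fix all bundles but one. Write factor $i$ as its mean plus a centered term $d_i$, so that $|d_i|\le2$ and $Ed_i^2\le\mu$. Take $\lambda\le\mu$ and expand the product. Terms with one $d_i$ vanish. Terms with two are at most $\mu^2$, by (12). Applying (12) to squares gives $Ed_i^2d_j^2\le\mu^2+4\lambda\mu\le5\mu^2$. By Cauchy–Schwarz, terms with three or more are $O_t(\mu^{3/2})$. The $tn$ replacements therefore cost

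$$O_t\big(J^2n_1^{-1/2}\big).\tag{13}$$

At the end the factors are independent. Neither stage changed the mean of any single factor, so the final expectation is $\prod_iEf_i(x_i)$.

It remains to choose the constants. Take $\eta=\min(\delta,1)/(4t)$, which determines $L$. Choose $J$ so that (11) is at most $\delta/2$. Choose $n_1$ so that (13) is at most $\delta/2$ and part 2 holds. Finally choose $\lambda\le\min(\mu,\eta/20)$ small enough for Section 2.2. This order is valid because $w$ and $C_0$ do not depend on $\lambda$. ∎

### 2.5 Gap Problems for Quantization

We use the following promise version of the decision problems of [18].

$(k,K)$-GAP-QUANT$(s_1,s_0)$: Given a joint $(X,Y)$ distribution, distinguish between two cases.

- **Yes:** some joint quantization has $I(X_k,Y_k)\ge s_1$.
- **No:** every one-sided quantization has $I(X,Y_K)\le s_0$.

When $K\ge k$, inequality (1) shows that this one gap applies to both the one-sided and the joint problem.

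**Theorem 2.11** *Fix integers $e,b\ge1$, and put $r=2^{e+1}(2e+1)^{30}$. Fix $K\ge k\ge2^{rb}$ such that $b/6>2\cdot4^{-e}\lg K$. Then*

$$(k,K)\text{-GAP-QUANT}\Big(\frac b6,\ \frac{2\lg K}{4^e}\Big)$$

*is NP-hard under deterministic polynomial-time reductions.*

*Proof.* We reduce from 3SAT. Put $t=4^e$ and choose $\delta$ with $2K(b\delta)^{1/t}\le1/t$. Run the experiment of Lemma 2.10 independently $b$ times, and let $Y$ record all the random choices. Let $\mathbf x_i$ be the list of the $b$ values of query $i$, and put $X=(i,\mathbf x_i)$ for an independent uniform $i$.

The experiment makes a constant number of choices, each from a set of polynomial size with explicit rational probabilities. So the table $p(x,y)$ can be written in polynomial time.

Suppose the formula is satisfiable. Quantize $Y$ to the $b$ values of $y$. Quantize $X$ to $i$ and the $b$ values of $\phi(x_i)$. This uses at most $2^{rb}$ classes on each side, since $t2^b\le2^{rb}$. Given $i$, the $b$ runs are independent, so the mutual information is at least $b/6$.

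Suppose the formula is unsatisfiable. Replacing the runs one at a time by independent queries shows that the $\mathbf x_i$ are $b\delta$-quasi-independent. Lemma 2.1 gives $I(X,Y_K)\le(\lg K+1)/t\le2(\lg K)/t$. ∎

**Corollary 2.12**

1. *For every integer $C\ge2$ there is $c>0$ such that, for all sufficiently large fixed $k$, the problem $(k,k^C)$-GAP-QUANT$(c\lg k,\ (c/C)\lg k)$ is NP-hard.*
2. *For $0<\varepsilon<1/2$ and all sufficiently large fixed $k$, the problem $(k,k)$-GAP-QUANT$((\lg k)^{1/2-\varepsilon},\ (\lg k)^{-\varepsilon})$ is NP-hard.*

*In particular, unless P = NP, for $k$ as in part 1 no polynomial-time algorithm comes within $(c/3)\lg k$ bits of the optimal one-sided or joint $k$-class quantization, even if it may use $k^C$ classes on each side.*

*Proof.* In both parts take $b=\lfloor(\lg k)/r\rfloor$, and recall that $r=t^{1/2+o(1)}$ for $t=4^e$.

For part 1, fix $e$ with $t\ge24C^2r$ and put $c=1/(12r)$. When $\lg k\ge r$ we have $b/6\ge c\lg k$ and $2C(\lg k)/t\le(c/C)\lg k$.

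For part 2, let $t$ be the least power of four that is at least $2(\lg k)^{1+\varepsilon}$. Then $2(\lg k)/t\le(\lg k)^{-\varepsilon}$ and $b=(\lg k)^{1/2-\varepsilon/2-o(1)}$.

An algorithm as in the last statement would return at least $(2c/3)\lg k$ bits on Yes instances and at most $(c/2)\lg k$ bits on No instances. Evaluating its output to constant precision would decide 3SAT. ∎

## 3 Discussion

Assuming P ≠ NP, the best additive error achievable in polynomial time for large fixed $k$ is $\Theta(\lg k)$ bits. In particular neither problem has an additive or a multiplicative approximation scheme for such $k$. This limits every polynomial-time implementation of annealing, agglomeration or alternating optimization. By part 2 of Corollary 2.12, for large $k$ each has inputs on which it finds almost no information although a dictionary carrying many bits exists.

These are worst-case statements, and both alphabets grow with the formula. Our constant $c$ is very small and the threshold for $k$ is very large, so the theorem says nothing about the small numbers of classes used in experiments.

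The gap we obtain is roughly quadratic: it separates $\rho\lg k$ bits from $\rho^{2-o(1)}\lg k$ bits as $\rho\to0$. The square comes from the pattern $a_{i'}+b_{i''}$, which produces $t$ queries from $2\sqrt t$ free vectors. We do not know whether it is NP-hard to separate $(1-\varepsilon)\lg k$ bits from $\varepsilon\lg k$ bits.
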